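# Thinnings and Weakly Associated Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point process is weakly associated when increasing functions of disjoint groups of cells of any histogram are nonnegatively correlated. We determine how much thinning turns this property into association. If the process is simple and has no fixed atoms, it suffices to retain each point independently with probability at most 1/2. The constant is optimal: above it, the thinning of a weakly associated Cox process may have increasing events with covariance arbitrarily close to −1/4. For diffuse random measures the two properties coincide, whereas with a single fixed atom every positive retention probability may fail. We also prove that, in the absence of fixed atoms, independent marking, shifting and clustering preserve association. The last section applies these results to the laws of the cell counts.

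**AMS Mathematics Subject Classifications (2020):** 60G55, 60E15, 62G05.

**Key words:** point process, association, weak association, thinning, histogram.

## 1. Introduction

Jacob and Oliveira [10] studied histogram estimators based on associated samples of point processes. They observed that a process with a fixed number of independent points is not associated with itself, which excludes density estimation and regression from their setting. The obstruction is visible on two disjoint cells, whose counts are negatively correlated. It is natural to ask whether every obstruction can be seen on disjoint cells, that is, whether a process is associated as soon as increasing functions of disjoint regions are nonnegatively correlated. The remaining models of [10], obtained by thinning, marking, clustering or shifting points, raise a related question. A single randomly shifted point is not associated, so it is not evident that these models inherit association from the process on which they are built.

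For families of random vectors, the property restricted to disjoint sets of indices was studied under the name of weak association by Burton et al. [2]. It is strictly weaker than association already for two real variables (Esary et al. [7]). That example is carried by two fixed sites, whereas the assumptions of [10] on the partitions rule out fixed atoms in the estimation window. For random measures, association is known for Poisson cluster processes and for Cox processes with an associated directing measure (Burton and Waymire [4]), and for infinitely divisible laws (Burton and Waymire [5], Evans [8]). Burton and Franzosa [3] compared conditional notions of positive dependence for point processes. Kwieciński and Szekli [13] and Last et al. [15] reduced association to the finite-dimensional distributions. In [15], as in Poinas et al. [16], negative association is defined through disjoint regions and positive association without this restriction. Błaszczyszyn and Yogeshwaran [1] compared the moments and void probabilities of associated processes with those of Poisson processes, and Last and Szekli [14] gave conditions for a sample of random size to be negatively associated. We know of no earlier general result leading from weak association of a point process to association.

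Here we prove that a weakly associated simple point process without fixed atoms becomes associated when each point is erased with probability at least 1/2, and that no smaller probability suffices. The proof of the first assertion attaches the auxiliary randomness to the cells of a fine partition rather than to the points. The same device shows that independent clustering preserves association when there are no fixed atoms, and that weakly associated diffuse random measures are associated. These results are in Section 3. The optimality, in Section 4, adapts the secret sharing scheme of Shamir [18]. We construct a process carrying information which more than half of the points reveal, but which two disjoint regions cannot both recover. In Section 5 we identify the laws of the cell counts of associated processes without fixed atoms with the sample sizes that make an independent uniform sample associated. We give an explicit necessary condition on these laws, which is sufficient after binomial halving but not without it.

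## 2. Preliminaries

Let $\mathbf S$ be a locally compact Polish space with a compatible metric, $\mathcal B$ the class of its relatively compact Borel sets, and $\mathcal M=\mathcal M(\mathbf S)$ the space of Radon measures on $\mathbf S$, with the vague topology and the usual order. We write $o$ for the null measure and $m_D$ for the restriction of $m$ to $D$. All sets and functions are measurable, and *increasing* means nondecreasing. A point process $\xi$ has *no fixed atoms* if $\mathbb P(\xi\{s\}>0)=0$ for every $s$.

We call a pair $(\zeta,\zeta')$ of random measures *positive* if
$$\operatorname{Cov}(f(\zeta),g(\zeta'))\geqslant0$$
for all bounded increasing $f,g$ on $\mathcal M$. It is enough to check this for indicators. The random measure $\xi$ is *associated* if $(\xi,\xi)$ is positive, and *weakly associated* if $(\xi_D,\xi_{D^c})$ is positive for every Borel set $D$. Both properties pass to restrictions. A countable family of random measures is regarded as one measure on a disjoint union of copies of $\mathbf S$.

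The following reduction is known in substance (see [15, Sections 3 and 4]), and we recall the argument.

LEMMA 2.1. *The pair $(\zeta,\zeta')$ is positive provided that*
$$\operatorname{Cov}\big(\varphi(\zeta(I_1),\dots,\zeta(I_r)),\ \psi(\zeta'(I_1),\dots,\zeta'(I_r))\big)\geqslant0$$
*for all disjoint $I_1,\dots,I_r\in\mathcal B$ and all bounded, continuous and increasing $\varphi,\psi$.*

*Proof.* Evaluation on a countable generating ring contained in $\mathcal B$ and covering $\mathbf S$ is a Borel order embedding of $\mathcal M$ into $\mathbb R^{\mathbb N}$. Two laws on $\mathbb R^{\mathbb N}$ whose finite-dimensional marginals are stochastically ordered have an ordered coupling (Kamae et al. [12]). Hence the functions in the statement determine the stochastic order on $\mathcal M$.

We may assume $\varphi\geqslant1$. Weighting the probability by $\varphi/\mathbb E\varphi$ then makes $\zeta'$ stochastically larger, so $\psi$ may be replaced by any bounded increasing $g\geqslant1$. Weighting by $g(\zeta')/\mathbb Eg(\zeta')$, we replace $\varphi$ in the same way. □

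Thus weak association is exactly the property of histograms described in the abstract. The lemma also shows that association passes to almost sure increasing limits in $\mathcal M$.

Let $\mathbf T$ be another locally compact Polish space and $(\pi_s,\ s\in\mathbf S)$ a Markovian kernel from $\mathbf S$ to $\mathcal M(\mathbf T)$. For a point process $\xi=\sum_j\delta_{X_j}$, put $\xi^\pi=\sum_j\zeta_j$, where, given $\xi$, the *clusters* $\zeta_j$ are independent with laws $\pi_{X_j}$. Independent marks and shifts are special cases. So is the *thinning* $p\circ\xi$, in which a point at $s$ is retained with probability $p(s)$.

Denote by $\tilde\xi=\sum_j\delta_{(X_j,U_j)}$ the process with independent uniform marks in $[0,1]$. There is a function $\kappa$ such that $\kappa(s,U_1)$ has law $\pi_s$ for every $s$ (Kallenberg [11, Lemma 3.22]), so we may take
$$\xi^\pi=\int\kappa\,\mathrm d\tilde\xi.\tag{1}$$

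Suppose now that $\xi$ is carried by a compact set $B$. Let $\Pi_k$, $k\in\mathbb N$, be finite Borel partitions of $B$ whose maximal diameters tend to zero, and let $I_k(s)$ be the cell containing $s$. Take independent uniform variables $\omega=(\omega_{k,I,j}:\ k,j\geqslant1,\ I\in\Pi_k)$, independent of $\xi$, and define
$$\xi^{(k)}=\sum_{s\in B}\ \sum_{j=1}^{\xi\{s\}}\delta_{(s,\,\omega_{k,I_k(s),j})},\qquad D_k=\bigcup\{I\in\Pi_k:\ \omega_{k,I,1}\leqslant1/2\}.$$
For fixed $\omega$, the map $\xi\mapsto\xi^{(k)}$ is deterministic and increasing. The next lemma, in the spirit of the elimination of randomization of Dvoretzky et al. [6], shows that this map imitates independent marking.

LEMMA 2.2. *Let $\xi$ be a point process without fixed atoms, carried by $B$. For all bounded functions $F,G$,*
$$\operatorname{Cov}\big(F(\xi^{(k)}),G(\xi^{(k)})\mid\omega\big)\longrightarrow\operatorname{Cov}\big(F(\tilde\xi),G(\tilde\xi)\big)\quad\text{in probability.}$$

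*Proof.* Suppose $0\leqslant F\leqslant1$, and put $V_k=\mathbb E[F(\xi^{(k)})\mid\omega]$ and $v=\mathbb EF(\tilde\xi)$. Let $\xi_*$ be an independent copy of $\xi$, marked by means of the same $\omega$. Then
$$\mathbb EV_k^2=\mathbb E\big[F(\xi^{(k)})F(\xi_*^{(k)})\big].$$
Both processes are finite and, as there are no fixed atoms, they almost surely have no atom in common. Hence, outside an event of probability $\varepsilon_k\to0$, all their atoms lie in different cells of $\Pi_k$. Given such a pair $(\xi,\xi_*)$, the marks used are independent and uniform.

It follows that $|\mathbb EV_k-v|\leqslant\varepsilon_k$ and $|\mathbb EV_k^2-v^2|\leqslant\varepsilon_k$, so $\mathbb E(V_k-v)^2\leqslant3\varepsilon_k$. After rescaling, this applies to $F$, $G$ and $FG$. □

## 3. Association of the Transformed Processes

We begin with cluster processes. The clusters are not required to be associated.

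THEOREM 3.1. *Let $\xi$ be an associated point process without fixed atoms, and let $\pi$ be a kernel for which $\xi^\pi$ is almost surely a Radon measure. Then $\xi^\pi$ is associated.*

*Proof.* Suppose first that $\xi$ is carried by a compact set. Given bounded increasing $f,g$, define $F(m)=f(\int\kappa\,\mathrm dm)$ and $G(m)=g(\int\kappa\,\mathrm dm)$ for finite counting measures $m$. For each $\omega$, both $F(\xi^{(k)})$ and $G(\xi^{(k)})$ are increasing functions of $\xi$, so their conditional covariance is nonnegative. Lemma 2.2 and (1) give the conclusion.

In general, $\xi^\pi$ is the increasing limit of $(\xi_B)^\pi$ along compact sets $B$ exhausting $\mathbf S$. □

COROLLARY 3.2. *Let $\xi_i=\sum_j\delta_{X_{i,j}}$, $i\in\mathbb N$, be an associated sequence of point processes without fixed atoms. Put $\eta_i=\sum_j\alpha_{i,j}\delta_{X_{i,j}}$, where, given the whole sequence, the $\alpha_{i,j}\geqslant0$ are independent with laws depending only on $i$ and $X_{i,j}$. Then the pairs $(\xi_i,\eta_i)$, $i\in\mathbb N$, are associated.*

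*Proof.* Apply Theorem 3.1 on $\mathbf S\times\mathbb N$, attaching to the point $(s,i)$ the cluster $\delta_{(s,i,1)}+\alpha\,\delta_{(s,i,2)}$. □

This covers the thinning, cluster and shift models of [10], and the marked model when the marks are independent as above. We now turn to weak association.

THEOREM 3.3. *Let $\xi$ be a weakly associated simple point process without fixed atoms. If $p\leqslant1/2$, then $p\circ\xi$ is associated.*

*Proof.* As before, we may suppose that $\xi$ is carried by a compact set. Let $\xi'$ consist of the points whose mark in $\tilde\xi$ is at most $1/2$, and put $\xi''=\xi-\xi'$. Since $\xi$ is simple, the same splitting of $\xi^{(k)}$ gives $(\xi_{D_k},\xi_{D_k^c})$, which is a positive pair for each $\omega$. By Lemma 2.2, for bounded increasing $f,g$,
$$\mathbb E[f(\xi')g(\xi'')]\geqslant\mathbb Ef(\xi')\,\mathbb Eg(\xi'')=\mathbb Ef(\xi')\,\mathbb Eg(\xi').\tag{2}$$

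Given $\xi$, the variables $f(\xi')$ and $g(\xi')$ are increasing functions of the independent retention indicators, while $g(\xi'')$ is a decreasing one. Moreover, $\xi'$ and $\xi''$ have the same conditional law. Increasing functions of independent variables are nonnegatively correlated (Harris [9]), so
$$\mathbb E[f(\xi')g(\xi')\mid\xi]\geqslant\mathbb E[f(\xi')\mid\xi]\ \mathbb E[g(\xi')\mid\xi]\geqslant\mathbb E[f(\xi')g(\xi'')\mid\xi].$$
Taking expectations and using (2), we find that $\xi'$ is associated. Finally, $p\circ\xi$ has the law of $(2p)\circ\xi'$, to which Theorem 3.1 applies. □

In particular, a weakly associated sequence of simple processes without fixed atoms satisfies the assumptions of Corollary 3.2 after thinning by $1/2$. Both mean measures are halved, so the derivative $\mathrm d\mathbb E\eta_i/\mathrm d\mathbb E\xi_i$ estimated by the histogram is unchanged.

When there are no atoms at all, each half of the splitting is close to one half of the measure, and nothing is lost.

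THEOREM 3.4. *An almost surely diffuse random measure is associated if and only if it is weakly associated.*

*Proof.* Only sufficiency needs proof, and we may suppose that $\xi$ is carried by a compact set $B$. As $\xi$ is diffuse, $\max_{I\in\Pi_k}\xi(I)\to0$ almost surely. Hence, for each Borel set $J$,
$$\mathbb E\big[(2\xi_{D_k}(J)-\xi(J))^2\mid\xi\big]=\sum_{I\in\Pi_k}\xi(I\cap J)^2\leqslant\xi(B)\max_{I\in\Pi_k}\xi(I)\longrightarrow0.$$
So $2\xi_{D_k}(J)$ and $2\xi_{D_k^c}(J)$ both tend to $\xi(J)$ in probability. If $f,g$ are bounded continuous increasing functions of the masses of finitely many sets, it follows that
$$0\leqslant\operatorname{Cov}\big(f(2\xi_{D_k}),g(2\xi_{D_k^c})\mid\omega\big)\longrightarrow\operatorname{Cov}(f(\xi),g(\xi))$$
in probability. Lemma 2.1 completes the proof. □

## 4. Optimality of the Conditions

The covariance of two indicators is never smaller than $-1/4$. The next result shows that, above the retention probability $1/2$, weak association does not improve this bound at all.

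THEOREM 4.1. *Let $\lambda$ be a nonatomic Radon measure and suppose that $p:\mathbf S\to[0,1]$ satisfies $\lambda\{p>1/2\}>0$. For every $\varepsilon>0$ there exist a weakly associated Cox process $\xi$, whose directing measure has a uniformly bounded density with respect to $\lambda$, and increasing sets $A_0,A_1$, such that*
$$\operatorname{Cov}\big(\mathbf I_{A_0}(p\circ\xi),\mathbf I_{A_1}(p\circ\xi)\big)<-\frac14+\varepsilon.$$

Together with Theorem 3.3, this gives a characterization. For nonatomic $\lambda$, thinning by $p$ turns every weakly associated simple process with mean measure absolutely continuous with respect to $\lambda$ into an associated one if and only if $p\leqslant1/2$ holds $\lambda$-almost everywhere.

The proof uses three lemmas. Lemma 4.2 shows how to remove small negative correlations between disjoint regions, by mixing with the empty process and a dense Poisson process. Lemma 4.3 is a sampling property of random polynomials. From it, Lemma 4.4 produces a Cox process whose restrictions to any two complementary sets are almost independent. It will remain to recover the polynomial from the thinned process.

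In the lemmas, $\lambda$ is a nonatomic probability measure and $\Lambda_\rho$ is the law of the Poisson process with mean $\rho\lambda$. Two increasing sets $A,C\subset\mathcal M$ not containing $o$ are called *separated* if, for some $D$, membership of $m$ in $A$ depends only on $m_D$ and membership in $C$ only on $m_{D^c}$. Weak association means that all separated pairs are nonnegatively correlated.

LEMMA 4.2. *Let $w_0,w_1,\gamma>0$, and let $Q$ be a measure on $\mathcal M$ of mass $1-w_0-w_1$ such that $Q+(w_0+w_1)\delta_o$ is stochastically smaller than some $\Lambda_{\rho_0}$. There exists $\rho$ such that, under*
$$Q^*=Q+w_0\delta_o+w_1\Lambda_\rho,$$
*every separated pair satisfying*
$$Q(A\cap C)+w_1-(Q(A)+w_1)(Q(C)+w_1)\geqslant\gamma\tag{3}$$
*is nonnegatively correlated.*

*Proof.* Take $\rho=K\rho_0$ with $K$ an integer, and put $a=\Lambda_\rho(A)$, $c=\Lambda_\rho(C)$. Separated sets are independent under $\Lambda_\rho$, so the covariance under $Q^*$ is
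$$\Delta=Q(A\cap C)+w_1ac-(Q(A)+w_1a)(Q(C)+w_1c).$$
If $a,c\geqslant1-\gamma/2$, then $\Delta\geqslant0$ by (3).

Suppose instead that, say, $a<1-\gamma/2$. Superposing $K$ independent processes of law $\Lambda_{\rho_0}$, we get
$$a\geqslant1-(1-Q(A))^K\geqslant\frac{KQ(A)}{1+KQ(A)},$$
and likewise for $c$. These inequalities give $Q(A)\leqslant2a/(K\gamma)$ and $Q(C)\leqslant c\,(1/K+1-w_0-w_1)$. Therefore
$$\Delta\geqslant ac\left[w_1-\Big(w_1+\frac2{K\gamma}\Big)\Big(1-w_0+\frac1K\Big)\right].$$
The bracket does not depend on $A,C$ and tends to $w_0w_1>0$ as $K\to\infty$. □

Let $q$ be a prime and $2\leqslant d\leqslant q$. Let $P$ be uniformly distributed on the polynomials of degree less than $d$ over the field $\mathbb F_q$. Estimates of the following kind are familiar in coding theory; we include a proof for completeness.

LEMMA 4.3. *Let $j<d$, let $x=(x_1,\dots,x_j)$ be uniform on $\mathbb F_q^j$ and independent of $P$, and let $G$ take values in $[0,1]$. Then*
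$$h(P)=\mathbb E[G(x,P(x_1),\dots,P(x_j))\mid P]$$
*has variance at most $d/q$.*

*Proof.* Adding unused variables, we may take $j=d-1$. Write $G_x(P)$ for the integrand. Expand it in the orthonormal characters $P\mapsto\exp(2\pi\mathrm i\,\theta(P)/q)$, where $\theta$ runs over the linear forms on the space of polynomials.

The function $G_x$ is invariant under addition of the polynomial $R_x(z)=\prod_{l=1}^{d-1}(z-x_l)$. Hence its coefficient $\widehat G_x(\theta)$ vanishes unless $\theta(R_x)=0$. With $e_l$ denoting the elementary symmetric polynomials,
$$\theta(R_x)=\sum_{l=0}^{d-1}(-1)^l\,\theta(z^{d-1-l})\,e_l(x).$$
For $\theta\neq0$ this is a nonzero polynomial in $x$ of degree less than $d$. Such a polynomial vanishes on a proportion at most $d/q$ of its arguments (Schwartz [17]). By the Cauchy–Schwarz inequality,
$$|\widehat h(\theta)|^2\leqslant\frac dq\,\mathbb E|\widehat G_x(\theta)|^2,\qquad\theta\neq0.$$
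Summing over $\theta\ne0$ and using Parseval's identity gives the result. □

Partition $\mathbf S$ into cells $I_{x,y}$, $x,y\in\mathbb F_q$, of $\lambda$-measure $q^{-2}$. The cells with a given $x$ form a *column*, and $\Gamma=\bigcup_xI_{x,P(x)}$ represents the graph of $P$. For $\tau>0$, let $\chi$ be the process which, given $P$, is Poisson with mean $\tau q\lambda_\Gamma$. Its total number of points is Poisson with mean $\tau$.

LEMMA 4.4. *If $d>\tau/2$, then, for every Borel set $D$ and all functions $f,g$ with values in $[0,1]$,*
$$|\operatorname{Cov}(f(\chi_D),g(\chi_{D^c}))|\leqslant\frac{\tau/2+\tau^2/q}{(d-\tau/2)^2}+\frac{e^\tau(\tau+\sqrt d)}{\sqrt q}.\tag{4}$$

*Proof.* By symmetry we may assume $\lambda(D)\leqslant1/2$. The conditional mean of $\chi(D)$ is
$$M=\frac\tau q\sum_{x\in\mathbb F_q}q^2\lambda(D\cap I_{x,P(x)}).$$
The summands lie in $[0,1]$, and the values $P(x)$ are uniform and pairwise independent. So $\mathbb EM=\tau\lambda(D)\leqslant\tau/2$ and $\operatorname{Var}M\leqslant\tau^2/q$.

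Let $Y_1,Y_2,\dots$ be, given $P$, independent with law $q\lambda_\Gamma$, and put
$$h_j(P)=\mathbb E\Big[f\Big(\sum_{i=1}^j\delta_{Y_i}\Big)\prod_{i=1}^j\mathbf I_D(Y_i)\ \Big|\ P\Big].$$
Then
$$\mathbb E[f(\chi_D)\mid P]=e^{-M}\sum_{j<d}\frac{\tau^j}{j!}h_j(P)+r(P),\qquad0\leqslant r(P)\leqslant\mathbb P(\chi(D)\geqslant d\mid P).\tag{5}$$

Each $Y_i$ is obtained by choosing a uniform column $x_i$ and then a point of $I_{x_i,P(x_i)}$. Thus Lemma 4.3 applies to $h_j$ for $j<d$, and
$$\|e^{-M}h_j-e^{-\mathbb EM}\,\mathbb Eh_j\|_2\leqslant\frac{\tau+\sqrt d}{\sqrt q}.$$
The standard deviation of the first term on the right of (5) is therefore at most the last term of (4). Also, $\operatorname{Var}\chi(D)=\mathbb EM+\operatorname{Var}M$, so Chebyshev's inequality bounds $\mathbb Er(P)$ by the first term on the right of (4).

Given $P$, the restrictions $\chi_D$ and $\chi_{D^c}$ are independent. The covariance in (4) is thus the covariance of (5) with $\mathbb E[g(\chi_{D^c})\mid P]$. This variable lies in $[0,1]$, and (4) follows. □

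*Proof of Theorem 4.1.* Choose $p_0>1/2$ and $E\in\mathcal B$ with $\lambda(E)>0$ and $p\geqslant p_0$ on $E$. Replace $\lambda$ by $\lambda_E/\lambda(E)$. Fix $0<w<1/6$ and put
$$d=\lceil(1/4+p_0/2)\,\tau\rceil.$$
Take $\tau$ so large that $d\geqslant2$, that $(\tau/2)(d-\tau/2)^{-2}<w^2/2$, and that a Poisson variable with mean $p_0\tau$ is smaller than $d$ with probability at most $w$. Then take the prime $q\geqslant d$ so large that the bound (4) is at most $w^2/2$ and $\max(1,\tau^2)/q\leqslant w$.

Let $Q$ be $1-2w$ times the law of $\chi$, and let $w_0=w_1=w$. The domination required in Lemma 4.2 holds with $\rho_0=\tau q$. For a separated pair, put $a=\mathbb P(\chi\in A)$ and $c=\mathbb P(\chi\in C)$. The left side of (3) equals
$$(1-2w)\operatorname{Cov}(\mathbf I_A(\chi),\mathbf I_C(\chi))+w^2+w(1-2w)\big[ac+(1-a)(1-c)\big],$$
which is at least $w^2/2$ by Lemma 4.4. Hence a process $\xi$ with law $Q^*$ is weakly associated. It is a Cox process whose directing density is $0$, $\tau q\mathbf I_\Gamma$ or $\rho$.

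Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. For $i=0,1$, let $A_i$ be the increasing set of measures which charge at least $d$ of the cells $I_{x,R(x)}$, for some polynomial $R$ of degree less than $d$ with $R(0)\equiv i\pmod2$. Such a polynomial is determined by $d$ values. So $p\circ\chi\in A_i$ exactly when $p\circ\chi$ meets at least $d$ columns and $P(0)\equiv i\pmod2$. In particular,
$$\mathbb P(p\circ\xi\in A_0\cap A_1)\leqslant w.$$

The probability that two points of $\chi$ share a column is at most $\tau^2/(2q)\leqslant w$. The probability that $p\circ\chi$ has fewer than $d$ points is at most $w$, and each parity of $P(0)$ has probability at least $1/2-w$. The covariance in the statement is therefore at most
$$w-(1-2w)^2(1/2-3w)^2,$$
which tends to $-1/4$ as $w\to0$. □

The other two assumptions of Theorem 3.3 cannot be compensated by a smaller constant. For simplicity of the process, this follows from Theorem 4.1. Given a constant $p>0$, choose $K$ with $p'=1-(1-p)^K>1/2$, and let $\xi$ be the process constructed for $p'$. Then $K\xi$ is weakly associated, but the support of $p\circ(K\xi)$ is a $p'$-thinning of $\xi$ and is not associated. For fixed atoms we have the following example.

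THEOREM 4.5. *There is a weakly associated simple point process $\xi$ on $\mathbb R$, with exactly one fixed atom, such that $p\circ\xi$ is not associated for any constant $p\in(0,1]$.*

*Proof.* Write the points of $\{0,1,2\}^2\times\{0,1\}$ as words $z_1z_2x$. For small $\alpha>0$, let $W=(Z_1,Z_2,X)$ have the following law.

| Points | Mass of each |
|---|---|
| 000 | $1/4-2\alpha$ |
| 200, 020 | $1/4-3\alpha$ |
| 221 | $1/4$ |
| 101, 011, 201, 021, 210, 120, 211, 121 | $\alpha$ |

The events $\{Z_1=2\}$ and $\{Z_2=2\}$ are independent, each with probability $1/2$.

We claim that, for small $\alpha$, increasing sets $A,C$ are nonnegatively correlated whenever $C$ does not depend on $x$. We may assume that both contain 221 and omit 000. At $\alpha=0$ their covariance is at least $1/16$, unless one set contains 200 but not 020 and the other contains 020 but not 200. There are finitely many pairs, so only this case needs attention. By symmetry, let $200\in A$ and $020\in C$.

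On the support of $W$, the set $A$ consists of $\{z_1=2\}$, of $i$ points among 021, 120, 121, and of $i'$ points among 011, 101. As $011\leqslant021$ and $101\leqslant121$, we have $i'\leqslant i$. The set $C$ omits 201 and 101. It consists of $\{z_2=2\}$, of $j\in\{0,2\}$ points among 210, 211, and possibly of 011. Put $j'=\mathbf I_C(011)$, so that $j'=1$ forces $j=2$. The covariance is at least
$$\frac\alpha2(i-i'+j-j')-\alpha^2(i+i')(j+j').$$
This is nonnegative if $j=0$, and at least $\alpha/2-15\alpha^2$ if $j=2$. The claim follows.

Take four disjoint sets $E_{l,j}\subset\mathbb R\setminus\{0\}$, $l,j\in\{1,2\}$, of infinite Lebesgue measure. Given $W$, let $\xi$ be the sum of $X\delta_0$ and a unit rate Poisson process on $\bigcup_l\bigcup_{j\leqslant Z_l}E_{l,j}$. Suppose $0\in D$. For bounded increasing $f,g$, the variables $f(\xi_D)$ and $g(\xi_{D^c})$ are independent given $W$. Their conditional means are increasing functions of $W$ and of $(Z_1,Z_2)$, respectively. By the claim, $\xi$ is weakly associated.

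Almost surely, $Z_l$ is the number of sets $E_{l,1},E_{l,2}$ charged by $p\circ\xi$. With $X'=(p\circ\xi)\{0\}$, the events $\{Z_1+X'\geqslant2\}$ and $\{Z_2+X'\geqslant2\}$ are thus increasing in $p\circ\xi$. Their covariance is
$$\frac14+2p\alpha-\Big(\frac12+2p\alpha\Big)^2=-4p^2\alpha^2<0.\qquad\square$$

## 5. Distributions of the Cell Counts

We return to samples of independent points, now with a random size. Call a nonnegative integer variable $N$ *admissible* if it has the law of $\xi(I)$ for some associated point process $\xi$ without fixed atoms and some $I\in\mathcal B$.

Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of $N$. Put $\sigma_N=\sum_{i=1}^N\delta_{U_i}$ and $N_t=\sigma_N[0,t]$, so that $N_t$ is conditionally binomial. Histograms with two cells lead to the following condition.

**(Q)** For all $0<t<1$ and $k,l\geqslant1$,
$$\mathbb P(N_t\geqslant k,\ N-N_t\geqslant l)\geqslant\mathbb P(N_t\geqslant k)\,\mathbb P(N-N_t\geqslant l).$$

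THEOREM 5.1. *The following statements are equivalent:*

(a) *$N$ is admissible;*

(b) *$\sum_{i=1}^N\zeta_i$ is associated whenever the $\zeta_i$ are independent and identically distributed random measures, independent of $N$;*

(c) *$\sigma_N$ is associated.*

*They imply* **(Q)**. *Conversely, if* **(Q)** *holds, then $N_{1/2}$ is admissible.*

*Proof.* Suppose (a). Applying Theorem 3.1, with clusters distributed as $\zeta_1$ on $I$ and null elsewhere, gives (b). Clearly (b) implies (c), and (c) implies both (a) and **(Q)**.

Suppose **(Q)**, and let $D\subset[0,1]$ have Lebesgue measure $t$. The numbers of points of $\sigma_N$ in $D$ and $D^c$ have the law of $(N_t,N-N_t)$. Given these numbers, the two restrictions are independent, and each increases stochastically with its own size. The covariance of bounded increasing functions of the restrictions therefore has the form $\operatorname{Cov}(\varphi(N_t),\psi(N-N_t))$, with $\varphi,\psi$ bounded and increasing. This is nonnegative by **(Q)**, so $\sigma_N$ is weakly associated. By Theorem 3.3 its thinning by $1/2$ is associated, and the total mass of this thinning has the law of $N_{1/2}$. □

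Taking $\zeta_i=(\delta_{X_i},Y_i\delta_{X_i})$ with $Y_i\geqslant0$, we see that the density and regression models become associated whenever the sample size is admissible, whatever the law of $(X_i,Y_i)$. The halving in the last assertion of the theorem cannot simply be omitted.

THEOREM 5.2. *There is a variable $N$, with finite moments of all orders, which satisfies* **(Q)** *and is not admissible.*

*Proof.* Let $L$ be a large odd integer, $J=\lfloor L^{1/3}\rfloor$ and $L'=L+\lfloor L^{3/4}\rfloor$. Denote by $Q_j$ the law of $\sigma_j$. With $\varepsilon=10^{-3}$, put
$$\overline Q=\frac12Q_L+\frac1{2J}\sum_{j=L-J}^{L-1}Q_j,\qquad Q=\varepsilon\overline Q+\frac{\varepsilon^2}5Q_{L'},\qquad w_1=\frac{17}{320}\varepsilon^2,$$
and let $w_0$ be the remaining mass. We use Lemma 4.2 with Lebesgue measure on $[0,1]$. Its domination condition holds because a bounded sample size which vanishes with positive probability is stochastically smaller than some Poisson variable. For any $\rho$, the measure $Q^*$ is the law of $\sigma_N$ for some $N$ with all moments finite.

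For $A=\{m[0,t]\geqslant k\}$ and $C=\{m(t,1]\geqslant l\}$, define
$$H=\overline Q(A)\,\overline Q(C)-Q_L(A\cap C)-\tfrac15Q_{L'}(A\cap C).$$
As $1/5+17/320<1/3$, the left side of (3) is at least $\varepsilon^2(17/320-H-\varepsilon)$. We shall prove that
$$\limsup_{L\to\infty}\ \sup_{t,k,l}H\leqslant\frac1{20}.\tag{6}$$
For large $L$, (3) then holds for all these pairs with $\gamma=\varepsilon^3$, and Lemma 4.2 yields **(Q)**.

Let $t,k,l$ depend on $L$. By reflection, assume $t\leqslant1/2$. Passing to a subsequence, suppose that $Q_L(A)\to a$, that $Q_L(C)\to c$, and that one of the two cases below holds throughout. Since $\overline Q(A)\leqslant Q_L(A)$ and $\overline Q(C)\leqslant Q_L(C)$, we may assume $ac>0$.

Under $Q_j$, $j\leqslant L'$, both counts have standard deviation at most $v=\sqrt{2Lt}$. Chebyshev's inequality gives
$$k\leqslant Lt+O(v),\qquad l\leqslant L(1-t)+O(v).$$
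As $v=o(L'-L)$, it follows that $Q_{L'}(C)\to1$. Hence
$$\liminf Q_{L'}(A\cap C)\geqslant a,\qquad\liminf Q_L(A\cap C)\geqslant(a+c-1)^+.$$

Suppose first that $Lt\geqslant L^{3/5}$. Then $(L'-L)t/v\to\infty$, so also $Q_{L'}(A)\to1$, and
$$\limsup H\leqslant ac-(a+c-1)^+-\tfrac15\leqslant\tfrac14-\tfrac15=\tfrac1{20}.$$

Suppose next that $Lt<L^{3/5}$, so that $v=O(L^{0.3})$. If $c=1$, then $\limsup H\leqslant0$. If $c<1$, Chebyshev's inequality also gives $l\geqslant L(1-t)-O(v)$. Thus $Q_j(C)\to0$ uniformly for $j\leqslant L-L^{0.31}$. Since $L^{0.31}=o(J)$, we obtain $\overline Q(C)\to c/2$, and
$$\limsup H\leqslant\frac{ac}2-(a+c-1)^+-\frac a5\leqslant\frac{a(1-a)}2-\frac a5\leqslant\frac9{200}.$$
This proves (6).

It remains to show that $Q^*$ is not associated. Put $n=(L+1)/2$ and $s=(\log2)/L$, and consider the increasing sets
$$A'=\{m[0,s]\geqslant1\}\cap\{m[0,\tfrac12]\geqslant n\},\qquad C'=\{m(s,1]\geqslant L\}\cup\{m(\tfrac12,1]\geqslant n\}.$$
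A configuration in $A'\cap C'$ has more than $L$ points, and the two sets are complementary among configurations with exactly $L$ points.

Uniformly for $L-J\leqslant j\leqslant L'$, we have $Q_j(m[0,s]=0)\to1/2$. Uniformly for $L-J\leqslant j\leqslant L$, the central limit theorem gives $Q_j(m[0,\frac12]\geqslant n)\to1/2$, and the same limit holds conditionally on $m[0,s]=0$. Consequently,
$$\overline Q(A')\to\tfrac14,\qquad\overline Q(C')\to\tfrac12\cdot\tfrac34+\tfrac12\cdot\tfrac12=\tfrac58,\qquad\limsup Q_{L'}(A')\leqslant\tfrac12.$$
So, uniformly in $\rho$,
$$Q^*(A'\cap C')-Q^*(A')\,Q^*(C')\leqslant\varepsilon^2\Big(\frac1{10}+\frac{17}{320}-\frac5{32}+o(1)\Big)=\varepsilon^2\Big(-\frac1{320}+o(1)\Big).$$
For large $L$ this is negative, and $N$ is not admissible by Theorem 5.1. □

Thus weak association and association differ even for samples of independent points with a random size. We do not know whether the constant $1/2$ remains optimal within this smaller class.

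## References

1. Błaszczyszyn, B. and Yogeshwaran, D.: On comparison of clustering properties of point processes, *Adv. Appl. Probab.* **46** (2014), 1–20.
2. Burton, R. M., Dabrowski, A. R. and Dehling, H.: An invariance principle for weakly associated random vectors, *Stoch. Proc. Appl.* **23** (1986), 301–306.
3. Burton, R. M. and Franzosa, M. M.: Positive dependence properties of point processes, *Ann. Probab.* **18** (1990), 359–377.
4. Burton, R. M. and Waymire, E.: Scaling limits for associated random measures, *Ann. Probab.* **13** (1985), 1267–1278.
5. Burton, R. M. and Waymire, E.: The central limit problem for infinitely divisible random measures, in E. Eberlein, M. S. Taqqu (eds), *Dependence in Probability and Statistics*, Birkhäuser, 1986, pp. 383–395.
6. Dvoretzky, A., Wald, A. and Wolfowitz, J.: Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, *Ann. Math. Statist.* **22** (1951), 1–21.
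7. Esary, J. D., Proschan, F. and Walkup, D. W.: Association of random variables, with applications, *Ann. Math. Statist.* **38** (1967), 1466–1474.
8. Evans, S. N.: Association and random measures, *Probab. Th. Related Fields* **86** (1990), 1–19.
9. Harris, T. E.: A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* **56** (1960), 13–20.
10. Jacob, P. and Oliveira, P. E.: Histograms and associated point processes, *Stat. Inference Stoch. Process.* **2** (1999), 227–251.
11. Kallenberg, O.: *Foundations of Modern Probability*, 2nd edn, Springer, New York, 2002.
12. Kamae, T., Krengel, U. and O'Brien, G. L.: Stochastic inequalities on partially ordered spaces, *Ann. Probab.* **5** (1977), 899–912.
13. Kwieciński, A. and Szekli, R.: Some monotonicity and dependence properties of self-exciting point processes, *Ann. Appl. Probab.* **6** (1996), 1211–1231.
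14. Last, G. and Szekli, R.: On negative association of some finite point processes on general state spaces, *J. Appl. Probab.* **56** (2019), 139–152.
15. Last, G., Szekli, R. and Yogeshwaran, D.: Some remarks on associated random fields, random measures and point processes, *ALEA Lat. Am. J. Probab. Math. Stat.* **17** (2020), 355–374.
16. Poinas, A., Delyon, B. and Lavancier, F.: Mixing properties and central limit theorem for associated point processes, *Bernoulli* **25** (2019), 1724–1754.
17. Schwartz, J. T.: Fast probabilistic algorithms for verification of polynomial identities, *J. ACM* **27** (1980), 701–717.
18. Shamir, A.: How to share a secret, *Comm. ACM* **22** (1979), 612–613.
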